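# Unequal primal and dual feasibility steps in a full-Newton step infeasible interior-point method for linear optimization: the iteration exponent is $1/2+\Theta(\gamma^2)$

Claude

*Autonomous unpublished manuscript*

**Abstract** Motivated by an observation in the numerical experiments of Bouali [2], we ask how closely the primal and dual residuals of a full-Newton step infeasible interior-point method must be kept in step. We consider solvable linear programs with the usual large starting point. Each kernel-based feasibility step may remove different fractions of the two residuals, provided that it ends in the region of quadratic convergence and is not needlessly short. If the two fractions may differ by a factor $\exp(\gamma)$, with $0<\gamma\le1$, then the exponent of $n$ in the iteration count, in the worst case over problems and permitted steps, is $1/2+\Theta(\gamma^2)$. Equal fractions need $\mathcal O(\sqrt n)$ iterations per digit, and every fixed tolerance destroys this bound. With no restriction on the ratio, $\mathcal O(n^{0.99})$ iterations per digit still suffice.

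**Keywords** Linear programming, Infeasible interior-point method, Full-Newton step, Kernel function, Primal and dual step sizes, Lower bound

## 1. Introduction

We study the pair of linear optimization problems

$$(\mathrm P)\quad\min\{c^Tx: Ax=b,\ x\ge0\},\qquad(\mathrm D)\quad\max\{b^Ty: A^Ty+s=c,\ s\ge0\},$$

where $A\in\mathbb R^{m\times n}$ has rank $m$. Throughout, we assume that there is an optimal solution $(x^*,y^*,s^*)$ and that a number $\zeta>0$ is given with

$$\|x^*+s^*\|_\infty\le\zeta.\tag{1}$$

The full-Newton step infeasible interior-point method (IIPM) of Roos [12] multiplies both residuals by the same factor $1-\theta$ in each iteration. It needs $\mathcal O(nL)$ iterations, where $L$ is the logarithm of the required reduction. The later variants [4], [8], [13] keep the common factor and the linear dependence on $n$. So does the method of Bouali [2], whose feasibility step comes from the kernel functions with $\psi_p'(t)=t^p-t^{p-1}$, $0<p\le1$.

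In the experiments of [2], however, the residuals separate. On the problem BOEING1 the code stops with primal residual $4.38\times10^{-7}$ and dual residual $70.8$, and Bouali suggests that the two should be monitored together. This raises a question that a one-parameter analysis cannot express: *how closely must the two residuals be kept in step, and what does it cost if they are not?*

We let the feasibility step of [2] remove a fraction $\theta_b$ of the primal residual and a fraction $\theta_c$ of the dual residual. Any pair with $|\log(\theta_b/\theta_c)|\le\gamma$ may be chosen, if the step ends in the region of quadratic convergence and is not needlessly short (Section 3.2). We prove the following, uniformly in $p$.

* For $0\le\gamma\le1$, every run takes $\mathcal O(n^{1/2+4\gamma^2}L)$ iterations.
* For $0<\gamma\le1$ and large $n$, some run on some problem takes $\Omega((\gamma n)^{1/2+c_0\gamma^2})$ iterations to reduce either residual by a factor 9. Here $c_0>0$ is a small absolute constant.
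* With no restriction on the ratio, every run takes $\mathcal O(n^{0.99}L)$ iterations, if a residual is left alone once it has reached its target.

So the order in which the two infeasibilities are removed changes the exponent of $n$. Yet even the worst order improves on the $\mathcal O(nL)$ bound of [2], [12].

Distinct primal and dual step lengths go back at least to Kojima, Megiddo and Mizuno [7], who proved global convergence. Mizuno [9] obtained polynomial variants of their method. Mizuno, Todd and Ye [10] studied a surface of centers with one infeasibility parameter, and obtained $\mathcal O(\sqrt nL)$ bounds through artificial problems. Yang [15] reports such a bound for an arc-search method, under the assumptions made there. Gu and Roos [5] showed that the pointwise estimate behind the fixed $\theta$ of [12] cannot be improved in order. Our bounds count adaptive steps along a whole run, so they do not conflict with [5]. The case $\gamma=0$ is the easy one and serves as our benchmark. We know of no earlier result on how the exponent depends on $\gamma$.

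Our upper bounds use the three-point case of Rockafellar's cyclic monotonicity [11]. The example uses a 4-adic construction in the spirit of Kahane [6], and it repeats variables to weight the barrier, as is done with constraints in [3]. The quadratic law resembles the one for the dimension of quasicircles [1].

Section 2 recalls the feasible Newton step, and Section 3 presents the algorithm. Section 4 analyzes sequences of feasibility steps, and Section 5 derives the iteration bound. Section 6 constructs the worst-case example. Section 7 contains concluding remarks.

Operations on vectors are componentwise, and $e$ is the all-one vector. The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $\mathcal O$ hide absolute constants only.

## 2. Feasible Newton steps

### 2.1. Centers and proximity

If a primal-dual pair is strictly feasible, then for each $\mu>0$ it has a unique feasible point with $\hat x\hat s=\mu e$, its $\mu$-center. For a strictly feasible point we put

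$$v=\sqrt{xs/\mu},\qquad\delta=\delta(x,s;\mu)=\tfrac12\|v-v^{-1}\|.$$

The entries of $v$ lie in $[2/5,5/2]$ if $\delta\le1$, and in $[0.93,1.07]$ if $\delta\le1/16$. A *centering step* adds to the iterate the solution of

$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad s\Delta x+x\Delta s=\mu e-xs.$$

### 2.2. Properties of points near the center

**Theorem 1.** *(See [14], Theorem II.52.) If $\delta<1$, a centering step gives a strictly feasible point with proximity at most $\delta^2/\sqrt{2(1-\delta^4)}$.*

Hence four centering steps lead from $\delta\le2^{-1/4}$ to $\delta\le1/16$.

**Lemma 2.** *If $\delta\le1$, then $x\asymp\hat x$ and $s\asymp\hat s$ componentwise.*

*Proof.* Write $x=\hat xvt$ and $s=\hat sv/t$ with a vector $t>0$. The relation $(x-\hat x)^T(s-\hat s)=0$ becomes

$$\sum_l v_l\,(t_l+t_l^{-1}-2)=\|v-e\|^2\le4.$$

Thus $t_l+t_l^{-1}\le12$ for every $l$. □

## 3. Infeasible full-Newton steps with two parameters

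### 3.1. Perturbed problems

We start from $x^0=s^0=\zeta e$ and $y^0=0$, with residuals $r_b^0=b-Ax^0$ and $r_c^0=c-s^0$. For $\alpha,\beta\in(0,1]$ we consider the constraints

$$Ax=b-\alpha r_b^0,\qquad A^Ty+s=c-\beta r_c^0,\qquad x,s\ge0,\tag{2}$$

and we always take $\mu=\zeta^2\max\{\alpha,\beta\}$. The case $\alpha=\beta$ is that of [2], [12]. Dividing $b$, $c$ and the iterates by $\zeta$ does not change $v$, $\alpha$ or $\beta$, so in all proofs we take $\zeta=1$.

The vectors $\bar x=(1-\alpha)x^*+\alpha e$ and $\bar s=(1-\beta)s^*+\beta e$ are strictly feasible for (2). Hence the $\mu$-center of (2) exists. We call it the *center at* $(\alpha,\beta)$. The next lemma is a two-parameter form of a standard estimate [9], [12].

**Lemma 3.** *For $\zeta=1$, the center at $(\alpha,\beta)$ satisfies $\alpha e^T\hat s+\beta e^T\hat x\le2n\mu$.*

*Proof.* By (1) and $x^*s^*=0$, we have $\bar x\bar s\le\mu e$. Orthogonality gives $\bar x^T\hat s+\bar s^T\hat x=\hat x^T\hat s+\bar x^T\bar s\le2n\mu$. Now use $\bar x\ge\alpha e$ and $\bar s\ge\beta e$. □

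### 3.2. Description of the algorithm

Let $(x,y,s)$ be strictly feasible for (2), with $\delta\le1/16$. Given $\theta_b,\theta_c\in[0,1/2]$, the *feasibility step* adds the solution of

$$A\Delta^fx=\theta_b\alpha r_b^0,\qquad A^T\Delta^fy+\Delta^fs=\theta_c\beta r_c^0,\qquad s\Delta^fx+x\Delta^fs=\mu v^p(e-v).\tag{3}$$

The last equation is the one induced by $\psi_p$ in [2]. The new point $(x^f,y^f,s^f)$ satisfies the equations in (2) for $\alpha^+=(1-\theta_b)\alpha$ and $\beta^+=(1-\theta_c)\beta$. Let $\mu^+$ be the corresponding barrier parameter, and put $\delta^f=\delta(x^f,s^f;\mu^+)$. The pair $(\theta_b,\theta_c)$ is *admissible* if $x^f,s^f>0$ and $\delta^f\le2^{-1/4}$.

For an accuracy $\varepsilon>0$ we put

$$\bar\nu=\frac{\varepsilon}{\max\{2n\zeta^2,\|r_b^0\|,\|r_c^0\|\}},\qquad L=1+\log\frac1{\bar\nu},$$

and we assume $\bar\nu<1$. Given a tolerance $\gamma\in[0,1]\cup\{\infty\}$, the algorithm may use any pair that obeys three rules.

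* **(S1)** If $\gamma\le1$, then $\exp(-\gamma)\theta_c\le\theta_b\le\exp(\gamma)\theta_c$. If $\gamma=\infty$, we require only that $\theta_b=0$ when $\alpha\le\bar\nu$, and that $\theta_c=0$ when $\beta\le\bar\nu$.
* **(S2)** The pair is admissible.
* **(S3)** The step is not needlessly short: $\delta^f\ge1/4$ or $\max\{\theta_b,\theta_c\}=1/2$.

> **Input:** $p\in(0,1]$, $\zeta$, $\gamma$, $\varepsilon$.
>
> Set $x:=s:=\zeta e$, $y:=0$, $\alpha:=\beta:=1$, $\mu:=\zeta^2$.
>
> **while** $\max\{\alpha,\beta\}>\bar\nu$ **do**
> 1. choose $(\theta_b,\theta_c)$ satisfying (S1)–(S3);
> 2. take the feasibility step (3) and update $\alpha$, $\beta$, $\mu$;
> 3. take centering steps until $\delta(x,s;\mu)\le1/16$.
>
> **end while**

*Algorithm 1: IIPM with separate primal and dual feasibility parameters*

By Theorem 1, an iteration has at most four centering steps. At termination, $x^Ts$ and both residual norms are at most $\varepsilon$.

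### 3.3. Some technical lemmas

**Lemma 4.** *There is an absolute constant $c_1>0$ with the following property. Let $0<\alpha'\le\alpha^+$ and $0<\beta'\le\beta^+$. Suppose that the centers at $(\alpha,\beta)$ and $(\alpha',\beta')$ satisfy*

$$\|\hat x'/\hat x-e\|\le c_1,\qquad\|\hat s'/\hat s-e\|\le c_1,\qquad\sqrt n\,(1-\mu'/\mu)\le c_1.$$

*Then $x^f,s^f>0$ and $\delta^f<1/4$.*

*Proof.* There are $t_1,t_2\in[0,1]$ such that $\Delta^fx-t_1(\hat x'-\hat x)$ lies in the null space of $A$ and $\Delta^fs-t_2(\hat s'-\hat s)$ lies in its row space. Put

$$d_x=\frac{v\Delta^fx}{x},\quad d_s=\frac{v\Delta^fs}{s},\quad u_x=\frac{t_1v(\hat x'-\hat x)}{x},\quad u_s=\frac{t_2v(\hat s'-\hat s)}{s}.$$

Then $d_x-u_x$ and $d_s-u_s$ are orthogonal, and $\|u_x\|,\|u_s\|\lesssim c_1$ by Lemma 2. Since $v^p\le e+v$,

$$\|d_x+d_s\|=\|v^{p-1}(e-v)\|\le2\delta\le1/8.$$

Therefore $\|d_x\|,\|d_s\|\le1/8+\mathcal O(c_1)$, which gives $x^f,s^f>0$ for small $c_1$. Moreover,

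$$x^fs^f/\mu-e=(v-e)(v+e-v^p)+d_xd_s.$$

This vector has norm at most $\|v^2-e\|+\|d_x\|\|d_s\|\le0.15+\mathcal O(c_1)$. Since $\mu'\le\mu^+\le\mu$, we obtain $\|x^fs^f/\mu^+-e\|\le0.2$ for small $c_1$. Hence $\delta^f\le0.1/\sqrt{0.8}<1/4$. □

**Corollary 5.** *Follow a continuous path of pairs satisfying (S1), from $(0,0)$ to a pair with $\max\{\theta_b,\theta_c\}=1/2$, for as long as the pairs remain admissible. The last pair reached satisfies (S1)–(S3). In particular, Algorithm 1 is well defined.*

*Proof.* Lemma 4 with $(\alpha',\beta')=(\alpha,\beta)$ shows that $(0,0)$ is admissible. The admissible pairs form a closed set, because the bound on $\delta^f$ keeps $x^fs^f$ away from zero. If we stop before the end of the path, then $\delta^f=2^{-1/4}$ by continuity. □

**Lemma 6.** *For an admissible pair, the center at $(\alpha^+,\beta^+)$ satisfies $\hat x^+\asymp x$ componentwise.*

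*Proof.* The positive vectors $x^f/x$ and $s^f/s$ have sum $2e+v^{p-2}(e-v)\le3e$. Their product is $\gtrsim e$, since $\mu^+\ge\mu/2$ and $\delta^f\le1$. So $x^f\asymp x$, and Lemma 2 applies. □

## 4. Analysis of the feasibility steps

### 4.1. The chain of a phase

**Definition 7.** *A chain is a sequence $(X_i,Y_i,F_i,G_i)\in\mathbb R^4$, $0\le i\le N$, with $X_i$ and $Y_i$ nondecreasing. For an interval $I=[i,j]$ with $i<j$, let $h_I,k_I,f_I,g_I$ be the increments of $X,Y,F,G$ over $I$. We put*

$$\langle I,J\rangle=f_Ih_J+k_Ig_J,\qquad E_I=\langle I,I\rangle.$$

*The interval $[i-1,i]$ is called step $i$, and is also denoted by $i$.*

A *phase* is a sequence of consecutive parameter values $(\alpha_i,\beta_i)$, $0\le i\le N$, of a run such that $\log\frac{\alpha_0\beta_0}{\alpha_N\beta_N}\le\frac1{10}$. Let $\mu_i$ be the barrier parameters and $(\hat x_i,\hat s_i)$ the centers. The numbers

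$$X_i=1-\alpha_i/\alpha_0,\qquad Y_i=1-\beta_i/\beta_0,\qquad Z_i=1-\mu_i/\mu_0$$

lie in $[0,0.1]$. We complete them to a chain by setting

$$F_i=\frac{\alpha_0}{\mu_0}(e-x^*)^T\hat s_i+5nZ_i,\qquad G_i=\frac{\beta_0}{\mu_0}(e-s^*)^T\big(\hat x_i-\alpha_i(e-x^*)\big)+5nZ_i.$$

**Lemma 8.** *The chain of a phase has the following properties, where $c_2>0$ is an absolute constant.*

1. *$|f_I|,|g_I|\le4n$, and hence $E_I\le n$, for every interval $I$.*
2. *$E_I\ge c_2$ for every interval $I$.*
3. *If $I$ and $J$ are adjacent, in either order, then $E_I+E_J+\langle I,J\rangle\ge0$.*
4. *If $\gamma\le1$, then $|\log(h_I/k_I)|\le1.1\gamma$ for every interval $I$.*

*Proof.* By Lemma 3, all $F_i$ and $G_i$ lie in $[-n,3n]$. This proves 1.

Let $\Delta_I$ denote the increment over $I$, and put $z_I=\Delta_IZ$. Since $\mu=\max\{\alpha,\beta\}$, we have $0\le z_I\le h_I+k_I$. The increments of $\hat x-\alpha(e-x^*)$ lie in the null space of $A$, and those of $\hat s-\beta(e-s^*)$ lie in its row space. Their orthogonality gives

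$$\langle I,J\rangle=-\frac{(\Delta_I\hat s)^T\Delta_J\hat x}{\mu_0}+5n(z_Ih_J+k_Iz_J).\tag{4}$$

For $I=[i,j]$, write $\hat x_j=\sqrt{\mu_j/\mu_i}\,\hat x_i\exp(t)$ with $t\in\mathbb R^n$. Then $\hat s_j=\sqrt{\mu_j/\mu_i}\,\hat s_i\exp(-t)$, and

$$-(\Delta_I\hat s)^T\Delta_I\hat x=\sqrt{\mu_i\mu_j}\sum_l(2\cosh t_l-2)-n(\sqrt{\mu_i}-\sqrt{\mu_j})^2.$$

So (4) yields $E_I\ge0.9\|t\|^2+4nz_I^2$. If $E_I$ were below a suitable absolute constant, Lemma 4 would apply to the step leaving $(\alpha_i,\beta_i)$, with $(\alpha',\beta')=(\alpha_j,\beta_j)$. That step has $\theta_b,\theta_c\le0.1$, so it would violate (S3). This proves 2.

For 3, label the three endpoints so that $I=[1,2]$ and $J=[2,3]$. By (4),

$$E_I+E_J+\langle I,J\rangle\ge\frac{\hat s_2^T\hat x_1+\hat s_3^T\hat x_2+\hat s_1^T\hat x_3-n(\mu_1+\mu_2+\mu_3)}{\mu_0}+5n(z_I^2+z_J^2).$$

Let $\bar\mu=(\mu_1\mu_2\mu_3)^{1/3}$. By the arithmetic-geometric mean inequality in each coordinate, the three inner products sum to at least $3n\bar\mu$. Using $\sum_{i=1}^3\log(\mu_i/\bar\mu)=0$ and $t-1-\log t\le(t-1)^2/t$, we get

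$$\sum_{i=1}^3(\mu_i-\bar\mu)\le\sum_{i=1}^3\frac{(\mu_i-\bar\mu)^2}{\mu_i}\le\frac{2(\mu_1-\mu_3)^2}{0.9\mu_0}\le5\mu_0(z_I^2+z_J^2).$$

This proves 3 for one order. The other follows by exchanging $\hat x$ and $\hat s$.

Finally, let $\gamma\le1$. Each step satisfies

$$|\log(1-\theta_b)-\log(1-\theta_c)|\le2|\theta_b-\theta_c|\le\gamma(\theta_b+\theta_c),$$

and the sum of $\theta_b+\theta_c$ over the phase is at most $0.1$. Thus $|\log\frac{\alpha_i\beta_0}{\alpha_0\beta_i}|\le0.1\gamma$. The step leaving $(\alpha_i,\beta_i)$ has $h/k=\frac{\theta_b}{\theta_c}\cdot\frac{\alpha_i\beta_0}{\alpha_0\beta_i}$. This proves 4 for steps, and summation proves it for intervals. □

### 4.2. Splitting an interval

Let $K$ be the union of adjacent intervals $I$ and $J$ with $h_I,h_J,k_I,k_J>0$. Write $h_I/h_J=\exp(2a)$ and $k_I/k_J=\exp(2a')$, and put

$$d=|a-a'|,\qquad u=\tfrac12(\log\cosh a+\log\cosh a').$$

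Thus $d$ measures the change of direction between the two parts, and $u$ measures their imbalance in size.

**Lemma 9.** *In the chain of a phase,*

$$\log E_K\ge\tfrac12(\log E_I+\log E_J)+\log4+u-\tfrac32d,\tag{5}$$

$$\log\sqrt{h_Kk_K}=\tfrac12\big(\log\sqrt{h_Ik_I}+\log\sqrt{h_Jk_J}\big)+\log2+u.\tag{6}$$

*Proof.* With $S=\sqrt{h_Ih_Jk_Ik_J}$ we have $h_Kk_K=4S\exp(2u)$, which is (6). By symmetry assume $a\ge a'$, so that $h_Ik_J=S\exp(d)$ and $h_Jk_I=S\exp(-d)$. Definition 7 gives the identity

$$h_Ik_J\langle I,J\rangle+h_Jk_I\langle J,I\rangle=h_Jk_JE_I+h_Ik_IE_J.$$

Since $E_K=E_I+E_J+\langle J,I\rangle+\langle I,J\rangle$, part 3 of Lemma 8 yields

$$h_Ik_JE_K\ge h_Jk_I\big(E_I+E_J+\langle J,I\rangle\big)+h_Ik_J\langle I,J\rangle=h_Jk_KE_I+h_Kk_IE_J.$$

The right side is at least $2\sqrt{h_Jk_Ih_Kk_KE_IE_J}=4S\exp(u-d/2)\sqrt{E_IE_J}$. This gives (5). □

### 4.3. Upper bounds for the length of a phase

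**Lemma 10.** *If $\gamma^2\le1/8$, a phase has $N\lesssim n^{1/2+4\gamma^2}$ steps.*

*Proof.* Let $\sigma=1.1\gamma$ and $\ell_I=\log(h_I/k_I)\in[-\sigma,\sigma]$. For a splitting as above, put $\bar\ell=(\ell_I+\ell_J)/2$. Then $|\ell_I-\ell_J|=2d$ and

$$|\ell_K-\bar\ell|=\Big|\int_{a'}^a\tanh t\,dt\Big|\le d\sqrt{2u}.$$

Here we used the Cauchy–Schwarz inequality, the bound $\tanh^2t\le2\log\cosh t$, and the convexity of $\log\cosh$. It follows that

$$\tfrac12(\ell_I^2+\ell_J^2)-\ell_K^2=d^2+\bar\ell^{\,2}-\ell_K^2\ge d^2-2\sigma d\sqrt{2u}\ge\tfrac12d^2-4\sigma^2u.$$

For $\gamma>0$ define $\Phi_I=\log E_I-\ell_I^2/(4\sigma^2)$. By (5),

$$\Phi_K-\tfrac12(\Phi_I+\Phi_J)\ge\log4-\tfrac32d+\frac{d^2}{8\sigma^2}\ge\log4-\tfrac92\sigma^2\ge(2-8\gamma^2)\log2.$$

For $\gamma=0$ we have $d=0$, and the same bound holds with $\Phi_I=\log E_I$.

Let $2^l\le N<2^{l+1}$. Bisect the first $2^l$ steps repeatedly, and average the last inequality over each level. Parts 1 and 2 of Lemma 8 give $(2-8\gamma^2)\,l\log2\le\log n+\mathcal O(1)$. It remains to note that $1/(2-8\gamma^2)\le1/2+4\gamma^2$. □

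**Lemma 11.** *For every tolerance, including $\gamma=\infty$, a phase has $N\lesssim n^{0.99}$ steps.*

*Proof.* Put $\lambda=c_2/(8n)$. Suppose that an interval $I$ of $t$ steps has $k_I<\lambda$. By Lemma 8, each of its steps has $f_ih_i\ge c_2/2$. Hence

$$4n\ge f_I\ge\frac{c_2}2\sum_i\frac1{h_i}\ge\frac{c_2t^2}{2h_I}.$$

The case $h_I<\lambda$ is symmetric. In both cases $t\le\sqrt{(h_I+k_I)/\lambda}$.

Cut the phase, from left to right, into minimal blocks with $h,k\ge\lambda$. This gives $B$ blocks and a possible remainder. The estimate above applies to the remainder, and to each block without its last step. By the Cauchy–Schwarz inequality,

$$N\lesssim B+\sqrt{n(B+1)}.\tag{7}$$

We may assume $2^l\le B<2^{l+1}$ with $l\ge0$. Bisect the first $2^l$ blocks repeatedly. In each splitting, $\cosh a\cosh a'\ge\cosh^2(d/2)$. The function $3t-13\log\cosh t$ is largest where $\tanh t=3/13$, and its value there is below $0.4$. Hence $\frac32d\le13u+0.4$.

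Let $\bar u$ be the sum, over the $l$ levels, of the average value of $u$. Then (5) and (6) give

$$l(\log4-0.4)-12\bar u\le\log n+\mathcal O(1),\qquad l\log2+\bar u\le\log n+\mathcal O(1).$$

Adding twelve times the second inequality to the first, we get $13.4\,l\log2\le13\log n+\mathcal O(1)$. So $B\lesssim n^{0.98}$, and (7) completes the proof. □

## 5. Iteration bound

**Theorem 12.** *Assume (1), and let $p\in(0,1]$ and $\gamma\in[0,1]\cup\{\infty\}$. Every run of Algorithm 1 terminates after*

$$\mathcal O\big(n^{\min\{1/2+4\gamma^2,\ 0.99\}}\,L\big)$$

*iterations, each with one feasibility step and at most four centering steps.*

*Proof.* We first check that $\log\frac1{\alpha\beta}\lesssim L$ throughout the run. For $\gamma=\infty$, rule (S1) keeps $\alpha,\beta\ge\bar\nu/2$. For $\gamma\le1$ we have $\max\{\alpha,\beta\}\ge\bar\nu/2$. In this case (S1) and $\theta\le-\log(1-\theta)\le2\theta$ also give $\log(1/\alpha)\asymp\log(1/\beta)$.

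Group the iterates by the value of $\lfloor10\log\frac1{\alpha\beta}\rfloor$. There are $\mathcal O(L)$ groups, and consecutive iterates within a group form a phase. Lemmas 10 and 11 bound the size of each group. □

## 6. A worst-case example

We first build a chain that gains a little length at every scale by changing its direction slightly. We then realize it, up to small errors, by the centers of a linear program. Fix $0<\gamma\le1$ and $0<w_0<1$.

### 6.1. A chain with many steps

Put

$$R=\lceil200/\gamma\rceil,\qquad\eta=16/R^2,\qquad\chi=(1-\eta^2)(1+\eta/3)\in(1,1.001).$$

We construct an ordered tree. Each node carries four numbers $(h,k,r,t)$, and we set

$$f=k(r+t),\qquad g=h(r-t),\qquad w=hkr.$$

We call $w$ the *weight* of the node. Its *tilt* is the integer $q$ with $h/k=\big(\frac{1+\eta}{1-\eta}\big)^q$.

The root is $(16,16,1,0)$. A node with $w\le w_0$ is a leaf, and every other node has four children. The first and the fourth, called *outer*, equal $(h/4,k/4,r,t)$. If $|q|=R$, so do the other two. If $|q|<R$, the second and the third are

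$$\Big(\frac{(1\pm\eta)h}4,\ \frac{(1\mp\eta)k}4,\ \Big(1+\frac\eta3\Big)r,\ t\pm\frac r3\Big).$$

Direct substitution shows that each of $h,k,f,g$ is the sum of its values over the children. So the leaves, read from left to right, are the steps of a chain starting at $(0,0,0,0)$, and the nodes are intervals of this chain.

A child has weight $w/16$ or $\chi w/16$. Hence all leaves have weights in $(w_0/16,w_0]$. Passing to the children does not decrease $\sum w^{1/2}$ and does not increase $\sum w^{0.51}$. Therefore

$$(w/w_0)^{1/2}\le\text{number of leaves of a node of weight }w\le(16w/w_0)^{0.51}.\tag{8}$$

We also have, for all $i$,

$$|\log(h_i/k_i)|\le3R\eta\le\gamma/4,\qquad|F_i|,|G_i|\lesssim1,\qquad h_i\gtrsim w_0.\tag{9}$$

For the second estimate, note that a node at depth $l$ has $|f|,|g|\lesssim(l+1)3^{-l}$, and that $[0,i]$ is a union of at most three nodes of each depth. The third estimate follows from $w_0\asymp f_ih_i+k_ig_i\lesssim h_i$.

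The points $(X_i,Y_i)$ include $(1,1)$, $(3,3)$ and $(4,4)$. The last two are the ends of a node $Q^*=(1,1,1,0)$.

**Lemma 13.** *The node $Q^*$ has at least $w_0^{-1/2-c_0\gamma^2}$ leaves, where $c_0>0$ is an absolute constant.*

*Proof.* Define $\omega$ by $16^\omega=2+2\sqrt\chi\cos\frac\pi{2R}$. Since $\sqrt\chi\ge1+\eta/7$ and $\cos\frac\pi{2R}\ge1-1.24/R^2$, we have $16^\omega\ge4+2/R^2$. Hence $\omega\ge1/2+c_0\gamma^2$.

Assign to each node the value $w^\omega\cos\frac{\pi q}{2R}$. If $|q|=R$, the node and its children have value zero. Otherwise the values of the children add up to that of the parent multiplied by $16^{-\omega}(2+2\chi^\omega\cos\frac\pi{2R})\ge1$. Now $Q^*$ has value 1, and each leaf has value at most $w_0^\omega$. □

Define $T_0=0$ and $T_i=T_{i-1}+\frac12(F_{i-1}+F_i)h_i+\frac12(Y_{i-1}+Y_i)g_i$, and put

$$D_{ij}=T_j-T_i-F_i(X_j-X_i)-Y_i(G_j-G_i).$$

Then $D_{ii}=0$, and $D_{i-1,i}=D_{i,i-1}$ is the weight of step $i$. For $I=[i,j]$ and $J=[j,l]$ we have

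$$D_{il}=D_{ij}+D_{jl}+\langle I,J\rangle,\qquad D_{li}=D_{lj}+D_{ji}+\langle J,I\rangle.\tag{10}$$

**Lemma 14.** *For all $i$ and $j$, one has $D_{ij}\gtrsim w_0|i-j|^{1.9}$. For steps $i$ and $j$, with $d=|i-j|+1$, one has*

$$h_j\lesssim d^{0.1}h_i,\qquad|\langle i,j\rangle|\lesssim w_0d^{0.1}.$$

*Proof.* We first show that every initial or final segment $I$ of a node $(h,k,r,t)$ satisfies

$$f_I/k_I\ge t+r/3,\qquad g_I/h_I\ge-t+r/3.\tag{11}$$

This is clear for leaves, and we proceed by induction up the tree. If $I$ lies in an outer child, the induction hypothesis applies directly. Otherwise $I$ contains a whole outer child, which contributes $rk/6$ to the additive quantity $f_I-(t+r/3)k_I$. The other whole children contribute nonnegative amounts. By induction, a partial child contributes at least $-(1+\eta)rk/12$. This proves the first inequality, and the second is symmetric.

By (11), the initial and final segments of the *children* of a node $(h,k,r,t)$ satisfy $f_I/k_I\ge t$ and $g_I/h_I\ge-t$. For two such segments,

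$$\langle I,J\rangle=k_Ih_J\,(f_I/k_I+g_J/h_J)\ge0.$$

Now take an interval $[i,j]$ of at least two steps, and cut it at the boundaries between the children of the smallest node containing it. By (10), each of $D_{ij}$ and $D_{ji}$ is the sum of the corresponding quantities for the pieces and of nonnegative pairings. If the interval is itself a node of weight $w$, the pairing of its outer children equals $w/8$. Induction on the number of steps therefore gives

$$D_{ij},\,D_{ji}\ge W/8,\tag{12}$$

where $W$ is the largest weight of a node contained in $[i,j]$.

Consider any interval of $d$ steps, with $W$ defined in this way. Call the maximal nodes of weight at most $16W$ *cells*. They partition the chain, and unless the root is the only cell, each has weight greater than $W$. So the interval lies in one cell or in two adjacent cells. By (8),

$$(W/w_0)^{1/2}\le d\le2(256W/w_0)^{0.51}.$$

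Together with (12), this proves the first assertion.

Each leaf of the interval lies at most $l$ generations below its cell, where $15^l\le256W/w_0\le256d^2$. Two adjacent cells descend from two children of some node $Q$ through outer children only, and outer children inherit $r$ and $t$. If there is only one cell, let $Q$ be that cell. In either case, every leaf of the interval satisfies

$$r_Q\le r\le1.001^{l+1}r_Q,\qquad|t-t_Q|\le(l+1)r,\qquad h\asymp k\asymp\sqrt{w_0/r}.$$

The remaining assertions follow, because $\langle i,j\rangle=k_ih_j(r_i+r_j+t_i-t_j)$ and $(l+2)1.001^l\lesssim d^{0.1}$. □

### 6.2. The linear program and its centers

Put $\Gamma=C_1/\gamma$, $M=\Gamma/w_0$ and $H=\lceil C_2M\rceil$, where $C_1$ and $C_2$ are sufficiently large absolute constants. The constants hidden in this subsection do not depend on them.

For $\rho\in[1,9]$ define

$$\pi_{ij}(\rho)=\frac{\rho}{\lambda_i(\rho)+MD_{ij}},\qquad\bar X_i(\rho)=\sum_j\pi_{ij}(\rho)X_j,$$

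where $\lambda_i(\rho)>0$ is determined by $\sum_j\pi_{ij}(\rho)=1$. These functions are continuous in $\rho$. By Lemma 14,

$$\pi_{ij}\lesssim\Gamma^{-1}|i-j|^{-1.9}\ \ (j\ne i),\qquad\pi_{ii}\ge\tfrac12,\qquad\lambda_i\le18,\qquad|\bar X_i-X_i|\lesssim\Gamma^{-1}.\tag{13}$$

The difference $\bar X_i-X_i$ will be the displacement caused by the barrier. It need not be small compared with a step, but it varies slowly.

**Lemma 15.** *For $\rho,\rho'\in[1,9]$, one has $|\bar X_i(\rho')-\bar X_{i-1}(\rho)-h_i|\lesssim(h_i+|\rho'-\rho|)/\Gamma$.*

*Proof.* Write $\pi_j=\pi_{i-1,j}(\rho)$ and $\pi_j'=\pi_{ij}(\rho')$. We must estimate

$$\sum_j\big[\pi_j'(X_j-X_i)-\pi_j(X_j-X_{i-1})\big].$$

The terms $j=i-1$ and $j=i$ are $\mathcal O(h_i/\Gamma)$ by (13). Any other term equals $-h_i\pi'_j+(\pi_j'-\pi_j)(X_j-X_{i-1})$. With $d=|i-j|$, Lemma 14 and (10) give

$$|X_j-X_{i-1}|\lesssim\min\{1,h_id^{1.1}\},\qquad M|D_{ij}-D_{i-1,j}|\lesssim\Gamma d^{1.1}.$$

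Consequently,

$$|\pi_j'-\pi_j|\lesssim\frac{|\rho'-\rho|}{\Gamma d^{1.9}}+\frac{\Gamma d^{1.1}}{\Gamma^2d^{3.8}}.$$

So the term is $\mathcal O\big((h_i+|\rho'-\rho|)\Gamma^{-1}d^{-1.6}\big)$, and we can sum over $j$. □

Consider the following family of problems in the nonnegative variables $z_0,\dots,z_N$, $\xi_1,\dots,\xi_H,\xi'$ and $\phi_1,\dots,\phi_H,\phi'$. The numbers $B_1$ and $B_2$ are fixed below.

$$\begin{aligned}\min\quad&\beta\Big(M\sum_jT_jz_j+B_1\xi_1\Big)+\big(\tfrac14+2\beta\big)\phi'\\ \text{s.t.}\quad&\sum_jz_j=\alpha,\qquad\sum_jX_jz_j-\xi_1=0,\qquad M\sum_jG_jz_j-\sum_l\phi_l+\phi'=-\alpha B_2,\\&\xi_1=\dots=\xi_H,\qquad\xi_1+\xi'=\tfrac14+2\alpha.\end{aligned}\tag{14}$$

The constraint matrix has full row rank. Let $y_0,y_1,y_2$ be the multipliers of the first three constraints. The dual slacks of $z_j$, $\phi_l$ and $\phi'$ are, respectively,

$$\beta MT_j-y_0-y_1X_j-y_2MG_j,\qquad y_2,\qquad\tfrac14+2\beta-y_2.$$

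Eliminating the other multipliers leaves one condition: the slacks of the $\xi_l$, summed, minus the slack of $\xi'$, equal $\beta B_1+y_1$.

Given an index $i\ge1$ and $\alpha,\beta\in[1/9,1]$, put $\mu=\max\{\alpha,\beta\}$ and $\rho=\mu/(\alpha\beta)\in[1,9]$. We look for a $\mu$-center of (14) with

$$z_j=\alpha\pi_{ij}(\rho),\qquad\xi_l=\alpha\bar X_i(\rho),\qquad y_1=\beta MF_i,\qquad y_2=\beta Y_i,\qquad\phi_l=\mu/y_2.$$

For a suitable $y_0$, the slack of every $z_j$ is $\beta(\lambda_i+MD_{ij})=\mu/z_j$, as required. The remaining dual condition and the third primal constraint determine $\xi'$ and $\phi'$:

$$\frac\mu{\xi'}=\frac{H\mu}{\alpha\bar X_i}-\beta B_1-\beta MF_i,\qquad\phi'=\frac{H\mu}{\beta Y_i}-\alpha B_2-\alpha M\sum_j\pi_{ij}G_j.\tag{15}$$

Introduce the coordinates $U=2+\frac1{4\alpha}$ and $V=2+\frac1{4\beta}$. If the right sides in (15) are positive, then our point is the center exactly when

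$$U=\bar X_i(\rho)+\frac{\xi'}\alpha,\qquad V=Y_i+\frac\mu{\beta\phi'}.\tag{16}$$

To fix $B_1$ and $B_2$, take $\alpha=\beta=1$ and the index $i$ with $X_i=Y_i=1$. Choose them so that (15) gives $\xi'=9/4-\bar X_i(1)$ and $\phi'=4/5$. Then (16) holds, and we obtain a center $(x^0,y^0,s^0)$ with $x^0s^0=e$. By (9) and (13), $0<B_1,B_2\le1.05H$.

Let (P) be problem (14) with $\alpha=\beta=0$. The right-hand side of (14) is affine in $\alpha$, and its cost is affine in $\beta$. Hence (14) is the family of perturbed problems generated by (P) and $(x^0,y^0,s^0)$.

An optimal solution of (P) has $\xi'=1/4$ and all other variables zero. A complementary dual solution is $y=0$, whose only nonzero slack is that of $\phi'$, equal to $1/4$. Both of these entries exceed 1 at the starting point. Now replace $c$ by $c-A^Ty^0$ and scale the variables by $x^0$. This gives the standard start $(e,0,e)$, and **(1) holds with $\zeta=1$**. The algorithm is invariant under these changes, so we keep the coordinates of (14).

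**Lemma 16.** *For each $i$ with $3\le X_i\le4$ there is a solution $(U_i,V_i)=(X_i,Y_i)+\mathcal O(1/\Gamma)$ of (16), with $\alpha,\beta>1/9$ and with positive right sides in (15). Both $U_i$ and $V_i$ increase with $i$, and*

$$\Big|\log\frac{U_i-U_{i-1}}{V_i-V_{i-1}}\Big|\le\frac\gamma2.$$

*Proof.* Let $(U,V)$ range over the square $|U-X_i|,|V-Y_i|\le0.01$. There $1/9<\alpha,\beta<0.26$, and $\alpha\bar X_i,\ \beta Y_i\le0.8$. So both right sides in (15) are at least $0.2\mu H-\mathcal O(M)\ge H/50$. The last terms in (16) are therefore $\mathcal O(w_0/\Gamma)$.

By (13), the right sides of (16) define a continuous map of the square into itself. Brouwer's theorem gives a fixed point, which satisfies

$$U_i=\bar X_i(\rho_i)+\mathcal O(w_0/\Gamma),\qquad V_i=Y_i+\mathcal O(w_0/\Gamma),\qquad\rho_i=4\max\{U_i,V_i\}-8.$$

Let $\Delta U$ and $\Delta V$ be the increments over step $i$. By (9) and Lemma 15,

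$$\Delta V=k_i\big(1+\mathcal O(1/\Gamma)\big),\qquad|\Delta U-h_i|\lesssim\big(h_i+|\Delta U|+|\Delta V|\big)/\Gamma.$$

Hence $\Delta U=h_i(1+\mathcal O(1/\Gamma))$. The claim follows from (9) and $\Gamma=C_1/\gamma$. □

### 6.3. Lower bound for the number of iterations

**Theorem 17.** *There are absolute constants $c_0,C>0$ with the following property. Let $0<\gamma\le1$ and $n>C/\gamma$. There is a problem with real data and at most $n$ variables, satisfying (1), such that for every $p\in(0,1]$ and $\bar\nu\le1/9$, some run of Algorithm 1 with tolerance $\gamma$ performs at least*

$$(\gamma n/C)^{1/2+c_0\gamma^2}$$

*iterations before either residual has been reduced by a factor 9.*

*Proof.* By (8), problem (14) has $N+2H+3\le C/(\gamma w_0)$ variables, for an absolute constant $C$. Take $w_0=C/(\gamma n)$.

In the $(U,V)$-plane, draw the polygon that starts at $(9/4,9/4)$, visits the vertices $(U_i,V_i)$ in order, and then continues with slope 1. By Lemma 16, all its chords have slopes in $[\exp(-\gamma/2),\exp(\gamma/2)]$. So do the segments joining $(2,2)$ to its points. A move along the polygon from $(U,V)$ to $(U^+,V^+)$ has

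$$\frac{\theta_b}{\theta_c}=\frac{U^+-U}{V^+-V}\cdot\frac{V^+-2}{U^+-2},$$

and therefore satisfies (S1). In each iteration, advance along the polygon as in Corollary 5. This defines a run of Algorithm 1.

Suppose that the arc covered by one iteration contains two vertices $(U_i,V_i)$ and $(U_j,V_j)$. The pairs leading to them are both admissible. By Lemma 6, the values of the variable $z_i$ at the two centers agree up to an absolute factor. By (13), however, $z_i\ge1/18$ at the first center and $z_i\lesssim1/\Gamma$ at the second. This is impossible when $C_1$ is large.

So each iteration covers at most one of these vertices. By Lemma 13, there are at least $w_0^{-1/2-c_0\gamma^2}+1$ of them, and $\alpha,\beta>1/9$ up to the last one. □

Let $\omega(\gamma)$ be the infimum of the exponents $\omega$ such that all runs with tolerance $\gamma$, on all problems satisfying (1), take at most a constant times $n^\omega L$ iterations. The constant may depend on $\gamma$ and $\omega$.

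**Corollary 18.** *For $0<\gamma\le1$,*

$$\tfrac12+c_0\gamma^2\le\omega(\gamma)\le\tfrac12+4\gamma^2,\qquad\text{and}\qquad\tfrac12+c_0\le\omega(\infty)\le0.99.$$

*For the tolerance $\gamma=(\log n)^{-a}$, with $a>0$ fixed and $n\ge3$, the bound $\mathcal O(\sqrt nL)$ holds for all runs if and only if $a\ge1/2$.*

*Proof.* Combine Theorem 12 with Theorem 17 for $\bar\nu=1/9$. The iterations counted in Theorem 17 for $\gamma=1$ are also permitted for $\gamma=\infty$. If $a\ge1/2$, then $n^{4\gamma^2}$ is bounded. If $a<1/2$, the lower bound is $\sqrt n\exp\big(c_0(\log n)^{1-2a}-\mathcal O(\log\log n)\big)$, whose ratio to $\sqrt n$ is unbounded. □

## 7. Concluding remarks

We have determined, up to constant factors, how much a tolerance $\gamma\le1$ between the primal and dual feasibility steps adds to the iteration exponent. The answer does not depend on the kernel parameter $p$. On the problems of Section 6, equal steps need $\mathcal O(\sqrt n)$ iterations per digit, while steps that differ by at most one percent can need a strictly higher power of $n$.

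The constant $c_0$ from our proof is very small, so this separation is asymptotic. It concerns the worst permitted choice of steps, and we do not claim that it explains the behavior of a particular code. It remains to find the value of $\omega(\infty)$, and to decide whether $(\omega(\gamma)-1/2)/\gamma^2$ has a limit as $\gamma\to0$. We also do not know whether the rule that maximizes the two steps separately can be slow.
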